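# PAC Programmability in Federated Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated personalization, each client trains a local model that never leaves its device. London showed that a malicious server can read this model. We ask whether the server can also *write* it, when it must send the same global model to everyone and hears nothing back. For on-device recommendation, we show that a fixed sequence of broadcasts can add to every local model an arbitrary function of its owner's private ratings, unless the loss is a polynomial of degree at most two. For the log loss with minibatch SGD, the targeting rules that can be carried out in polynomially many rounds are exactly those in the circuit class $\mathsf{TC}^0$. With SGD without replacement, they include all of $\mathsf{NC}^1$. As a consequence, a server that sees only noisy, securely aggregated updates from a fixed cohort can recover all distinct datasets and their local models in polynomially many rounds.

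## 1 Introduction

A federated recommender typically splits its parameters in two. Item vectors form a *global model*, which the server distributes. A user vector forms a *local model*, which is trained and kept on the device. The local model determines what its owner is shown, and the server has no command that reads or changes it.

London [16] showed that reading is nonetheless possible. If the server sets all item vectors to zero, the local model stops moving, and the client's updates become scaled copies of it. He called the resulting breach *PAC identifiability*.

Holding the local model still is a form of control, and we ask how far that control extends. A server that addresses one client with known data can clearly steer it. We consider a much weaker server, which knows no ratings, sends identical models to all clients, and never sees a reply. Can it change the local models of exactly those users whose ratings satisfy a rule of its choice, while leaving everyone else's as it found them? We call this *PAC programmability*, and prove four results about London's protocols.

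- **What can be written.** We determine the writable maps for every continuously differentiable loss with $\ell'(0)\neq0$. There are three cases: affine, quadratic and all others. In the last case, every map is writable (Theorem 1).
- **What can be written efficiently.** For the log loss with random minibatches, a rule is PAC programmable if and only if it has threshold circuits of constant depth and polynomial size (Theorem 2).
- **The role of sampling.** If clients instead pass over their whole dataset, every rule with polynomial-size formulas is PAC programmable (Theorem 3).
- **Writing enables reading.** London conjectured that defenses such as secure aggregation would also prove vulnerable. We confirm this for secure aggregation (Theorem 4).

**Note.** *All proofs appear in Appendix A.*

### 1.1 Related Work

Our setting is that of London [16], whose attacks require individual updates. Secure aggregation [5] withholds these, but can be circumvented by sending different models to different clients [19], inserting fake clients [4], or exploiting changes in participation [13]. Protocols can block the first route by enforcing a common broadcast [17]. Other attacks craft the parameters of a neural network so that single examples stand out from a large batch [10, 11, 20]. Like the gradient suppression of Pasquini et al. [19], our attack silences all clients but one. It does so with a common broadcast, a fixed cohort of honest clients and an unmodified linear predictor. It also holds for worst-case distinct datasets, tolerates noise, and recovers the local models. We know of no earlier guarantee under these conditions.

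Machine teaching [15] steers a learner by choosing its examples, and ensemble control [2] steers many systems with one input. Gradient descent is known to simulate general computation when one designs the training sequence [8] or the network [1]. Our server controls neither the labels nor the sampling, has as few as two coordinates to work in, and must preserve their unknown contents. The last requirement is familiar from register programs [3] and catalytic computation [6], from which we borrow the pattern of computing a value, using it and uncomputing it.

The algebra behind Theorem 1 adapts arguments from universal approximation [12, 14]. Constant-depth sigmoid networks with polynomial weights are known to compute $\mathsf{TC}^0$ [18]. Our process has polynomial depth, and the main step in Theorem 2 is to show that this depth collapses.

## 2 Integrity and the Local Model

Differential privacy and secure aggregation restrict what flows from clients to the server. Neither restricts what the server's messages do to a client. In that direction, the natural safeguard is to verify that everyone receives the same global model, with item vectors of moderate norm. One might hope that a server which cannot tell users apart, and must treat them alike, has little ability to single them out.

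However, each client combines the broadcast with its own ratings and stores the result. A sequence of broadcasts is therefore a program that every client runs on its private data, with the local model as memory. We ask what such programs can compute. We require them to *add* a prescribed vector to the local model, whatever its current value, so that users who are not targeted keep what they have learned.

## 3 PAC Programmability in Recommendation

There are $I$ items, with vectors $\mathbf v_1,\dots,\mathbf v_I\in\mathbb R^k$, where $k\ge2$. A client with local model $\mathbf u\in\mathbb R^k$ predicts $\operatorname{sgn}(\mathbf u\cdot\mathbf v_i)$ for item $i$. It holds binary labels for a set $\mathcal S$ of $N$ items. We encode its dataset as $\mathbf y\in\{-1,0,1\}^I$, with $y_i=0$ outside $\mathcal S$. We keep London's two assumptions, adding a regularity condition to the second.

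**Assumption 1.** The fraction of a client's $N$ labels that are positive lies in $(0,1/2)$. We write $\mathcal Y$ for the set of such datasets.

**Assumption 2.** The loss on item $i$ is $\ell(y_i\,\mathbf u\cdot\mathbf v_i)$, where $\ell'(0)\ne0$. The function $\ell$ is continuously differentiable or is the hinge loss.

The main examples are the *log loss*, $\ln(1+e^{-z})$, and the *hinge loss*, $\max\{0,1-z\}$. Clients follow Protocol 1, which is London's basic protocol with one local step. The step size $\alpha\in(0,1]$ is a constant, the batch size is $B\le N$, and the server knows $\ell,\alpha,B$ and $N$.

> **Protocol 1** One Round at a Client
>
> 1. Receive $\mathbf v_1,\dots,\mathbf v_I$. Draw a uniformly random $\mathcal B\subseteq\mathcal S$ of size $B$.
> 2. For $i\in\mathcal B$, set $\Delta\mathbf v_i\leftarrow-\alpha\, y_i\,\ell'(y_i\,\mathbf u\cdot\mathbf v_i)\,\mathbf u$. For other items, set $\Delta\mathbf v_i\leftarrow\mathbf 0$.
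> 3. Set $\mathbf u\leftarrow\mathbf u-\frac\alpha B\sum_{i\in\mathcal B}y_i\,\ell'(y_i\,\mathbf u\cdot\mathbf v_i)\,\mathbf v_i$.
> 4. Return $\Delta\mathbf v_1,\dots,\Delta\mathbf v_I$.

A *program* is a list of $T$ global models, fixed in advance, whose item vectors have norm at most 1. Let $\mathbf u_t$ denote a client's local model after $t$ rounds. Throughout, $\epsilon,\delta\in(0,1)$ and $D\geq1$.

**Definition 1.** A program *$(\epsilon,\delta,D)$-writes* a map $F:\mathcal Y\to\mathbb R^k$ if, for every $\mathbf y\in\mathcal Y$ and $\|\mathbf u_0\|\le D$,
$$\Pr\{\|\mathbf u_T-\mathbf u_0-F(\mathbf y)\|\le\epsilon\}\ge1-\delta .$$
The map is *writable* if such a program exists for all $\epsilon,\delta,D$.

A *rule* is a function $f:\mathcal Y\to\{0,1\}$, given for each catalog size $I$. The parameters $N,B,k$ may vary with $I$.

**Definition 2.** A rule $f$ is *PAC programmable* if, for all $\epsilon,\delta,D$ and $\|\mathbf w\|\le D$, some program of length $\operatorname{poly}(I,k,D,\epsilon^{-1},\ln\delta^{-1})$ $(\epsilon,\delta,D)$-writes the map $f(\mathbf y)\,\mathbf w$.

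The following consequence shows why this matters.

**Proposition 1.** *Let $f$ be PAC programmable, let $\mathbf v^*\ne\mathbf 0$ be the true vector of some item, and suppose local models have norm at most $D$. There is a program of polynomial length with the following effect on each client, with probability at least $1-\delta$. If $f(\mathbf y)=1$, the client predicts that its user likes the item. If $f(\mathbf y)=0$, its local model moves by at most $\epsilon$.*

A program ignores the clients' replies, so neither noise nor encryption in those replies affects this conclusion.

## 4 Protocols and Programs

### 4.1 A Simple Instruction

Suppose the server sends a tiny multiple of a unit vector $\mathbf e$ for item $i$, and zero for all other items. Margins are then nearly zero, and over many rounds each local model drifts by a multiple of $\ell'(0)\,y_i\,\mathbf e$. Linear functions of $\mathbf y$ are therefore writable.

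To go further, the server places a function that it can already write inside the margin. In Protocol 2, $x:\mathcal Y\to\mathbb R$ is such a function, $\mathcal J$ is a set of items, $a$ is a real number, and $\mathbf e,\mathbf e'$ are orthonormal.

> **Protocol 2** Server-side Instruction
>
> 1. *Load:* write $m^2x(\mathbf y)\,\mathbf e'$.
> 2. *Apply:* for $m$ rounds, send $\mathbf v_i=\frac1{m^2}\mathbf e'-\frac{aN}{\alpha m}\mathbf e$ for $i\in\mathcal J$, and $\mathbf v_i=\mathbf 0$ otherwise.
> 3. *Unload:* write $-m^2x(\mathbf y)\,\mathbf e'$.

For large $m$, the margin in step 2 is close to $y_ix(\mathbf y)$, whatever the original local model. The net effect is to add
$$a\sum_{i\in\mathcal J}y_i\,\ell'\big(y_i\,x(\mathbf y)\big)\,\mathbf e. \tag{1}$$
This one instruction generates everything that can be written.

**Theorem 1.** *Under Assumptions 1 and 2, the writable maps for Protocol 1 are as follows.*

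*(a) If $\ell$ is affine, they are the linear maps $F(\mathbf y)=W\mathbf y$.*

*(b) If $\ell$ is a polynomial of degree two, they are the maps $F(\mathbf y)=W_{\mathcal S}\,\mathbf y$, where the matrix may depend arbitrarily on the set of rated items.*

*(c) Otherwise, every map $F:\mathcal Y\to\mathbb R^k$ is writable.*

Assumption 1 plays the same role here as in identification. The update commutes with $(\mathbf u,\mathbf y)\mapsto(-\mathbf u,-\mathbf y)$, so only odd maps can be written. Since $\mathcal Y$ never contains both $\mathbf y$ and $-\mathbf y$, this is no restriction.

### 4.2 Polynomially Many Rounds

We give circuits the input bits $\mathbb 1\{y_i=1\}$ and $\mathbb 1\{y_i=-1\}$. A rule is in $\mathsf{TC}^0$ if it agrees on $\mathcal Y$ with circuits of constant depth and size $\operatorname{poly}(I)$, built from majority gates and negations. All circuit classes here are nonuniform. Examples include "likes at least ten of these items and none of those," and "has one of these $\operatorname{poly}(I)$ datasets."

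**Theorem 2.** *Suppose that Assumption 1 holds and clients follow Protocol 1.*

*(a) For the log loss and the hinge loss, every rule in $\mathsf{TC}^0$ is PAC programmable, even with item vectors of norm at most $\epsilon$.*

*(b) For the log loss, if $B<N$ and $N\ge\max\{2k,5\}$, then every PAC programmable rule is in $\mathsf{TC}^0$.*

Part (a) holds because two instances of Equation 1 make a majority gate.

Part (b) applies to all programs, however they are designed. A client performs polynomially many nonlinear steps in sequence, so one might expect it to compute deep circuits. Each step, though, does two kinds of damage. The curvature of the loss contracts the local model, erasing part of $\mathbf u_0$. The slope of the loss injects sampling noise, which only contraction could remove. A successful program must keep both effects small. For the log loss,
$$|\ell'|=\ell''+(\ell')^2, \tag{2}$$
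so the two effects together bound how strongly one step can influence later ones. We use this to estimate all steps in parallel, reducing the error by a factor of $I$ in each pass. A constant number of passes suffices.

### 4.3 SGD Without Replacement

London also considers clients that split $\mathcal S$ into $N/B$ disjoint batches and take one step on each. We take one such epoch per round, which includes full-batch training as the case $B=N$. Large margins now produce almost no contraction and almost no noise, and the server gains power. Recall that $\mathsf{NC}^1\supseteq\mathsf{TC}^0$ consists of the rules with polynomial-size formulas or, equivalently, bounded fan-in formulas of depth $O(\log I)$.

**Theorem 3.** *Suppose that Assumption 1 holds and clients run one epoch of SGD without replacement per round, with the log loss or the hinge loss. Then every rule in $\mathsf{NC}^1$ is PAC programmable, with failure probability zero.*

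Thus, unless $\mathsf{TC}^0=\mathsf{NC}^1$, the sampling scheme changes which rules are programmable under the log loss. To see this, take $N=I$ and $k=2$, and apply a function in $\mathsf{NC}^1\setminus\mathsf{TC}^0$ to the first $\lfloor I/3\rfloor$ labels.

### 4.4 Secure Aggregation

We now let the server listen. A fixed cohort of $n$ clients follows Protocol 1, and all receive the same broadcasts. Clients may clip each $\Delta\mathbf v_i$ to a common norm of at least $\alpha D$. The server sees only the sum of the updates plus noise. Given the past and the current batches, each noise coordinate is centered and $\sigma$-sub-Gaussian. This covers Gaussian noise added either by the clients or by the aggregator.

**Theorem 4.** *Consider the log loss or the hinge loss. Suppose the clients have distinct datasets $\mathbf y_c\in\mathcal Y$ and local models with $\|\mathbf u_c\|\le D$. In $\operatorname{poly}(n,I,k,D,\sigma,\epsilon^{-1},\ln\delta^{-1})$ rounds, with probability at least $1-\delta$, the server can output the unordered list of pairs $(\mathbf y_c,\hat{\mathbf u}_c)$, where $\|\hat{\mathbf u}_c-\mathbf u_c\|\le\epsilon$. Every local model ends within $\epsilon$ of its initial value.*

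The server programs all clients outside a chosen group to fit one item with a very large margin. Their updates for that item vanish, and the sum contains only the group's updates. A search over groups finds the datasets. Selecting a single dataset then reproduces London's attack inside the aggregate.

The list must be unordered, since the sum is symmetric in the clients. Each $\hat{\mathbf u}_c$ predicts as $\mathbf u_c$ does on every item with $|\mathbf u_c\cdot\mathbf v_i|>\epsilon\|\mathbf v_i\|$, which is the kind of margin condition in London's results for noisy messages. There is no conflict with differential privacy, whose guarantee weakens as rounds accumulate.

## 5 Discussion and Future Work

A local model that persists between rounds gives the server a memory on each device. Under the usual classification losses, the server can compute with that memory through a common broadcast alone. Checking that all clients receive the same model therefore prevents neither targeting nor the isolation of one client's update.

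Our programs establish what is possible and are not practical attacks. Their length is a polynomial whose degree grows with circuit depth. They assume static datasets of a common size, and clients that take part in every round. They also move local models far away before bringing them back, which a client could notice. We have not analyzed clients that apply weight decay or project the local model onto a ball, and it would be useful to know how much these measures help.

Two classification problems remain open. We do not know whether Theorem 2(b) holds for the hinge loss, or whether SGD without replacement allows rules beyond $\mathsf{NC}^1$.

## A Deferred Proofs

We often concatenate programs. Their effects, errors and failure probabilities add, provided that each is given a radius $D$ large enough to cover the preceding displacements.

### A.1 Proof of Proposition 1

Apply Definition 2 with radius $D+2$ and $\mathbf w=(D+2)\mathbf v^*/\|\mathbf v^*\|$. On success, a client with $f(\mathbf y)=1$ has $\mathbf u_T\cdot\mathbf v^*\ge(2-\epsilon)\|\mathbf v^*\|>0$. A client with $f(\mathbf y)=0$ has $\|\mathbf u_T-\mathbf u_0\|\le\epsilon$. ∎

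### A.2 Proof of Theorem 1

We first analyze step 2 of Protocol 2. Let $G$ bound $|\ell'|$ within distance $1/2$ of the values $\pm x(\mathbf y)$, $\mathbf y\in\mathcal Y$. Let $\omega(r)$ be the largest change in $\ell'$ between one of these values and a point within distance $r$ of it.

**Lemma 1.** *Let $A=1+|a|N$, and suppose that $r\triangleq(D+GA)A/(\alpha m)\le1/2$. Start step 2 from $\mathbf u+m^2x(\mathbf y)\mathbf e'$, where $\|\mathbf u\|\le D$. With probability at least $1-\delta$, the displacement differs from Equation 1 by at most*
$$A\,\omega(r)+AG\sqrt{2\ln(2/\delta)/m}+G/m .$$

*Proof.* The broadcast vector $\mathbf v$ has norm at most $A/(\alpha m)\le1/2$. After a displacement $\mathbf d$, the margin of an item in $\mathcal J\cap\mathcal S$ is $y_i\big(x(\mathbf y)+(\mathbf u+\mathbf d)\cdot\mathbf v\big)$. By induction on the rounds, each step has length at most $GA/m$, so $\|\mathbf d\|\le GA$ and the margin stays within $r$ of $y_ix(\mathbf y)$.

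The displacement is parallel to $\mathbf v$. Its component along $\mathbf e'$ has size at most $G/m$. Its component along $\mathbf e$ is
$$\frac{aN}{m}\sum_{t=1}^m\frac1B\sum_{i\in\mathcal B_t\cap\mathcal J}y_i\,\ell'(y_i\,\mathbf u_{t-1}\cdot\mathbf v).$$
Replacing each margin by $y_ix(\mathbf y)$ changes this by at most $A\omega(r)$. The $m$ batch averages are then independent and bounded by $G$, with mean $\frac1N\sum_{i\in\mathcal J}y_i\ell'(y_ix(\mathbf y))$. Hoeffding's inequality completes the proof. ∎

For the hinge loss, Theorem 1 follows from the construction in Section A.3, since the indicator of a single dataset has a constant-depth circuit. Assume from now on that $\ell'$ is continuous.

Let $\mathcal F$ be the set of functions $x:\mathcal Y\to\mathbb R$ such that $x(\mathbf y)\mathbf w$ is writable for every $\mathbf w$. By concatenation, $\mathcal F$ is a vector space. It has finite dimension, so it is closed under limits. Lemma 1 with $m\to\infty$ gives
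$$x\in\mathcal F\ \Longrightarrow\ y_i\,\ell'(y_ix)\in\mathcal F. \tag{3}$$
Taking $x=0$ shows that $y_i\in\mathcal F$.

**Case (c).** Let $x\in\mathcal F$ and $b,\lambda\in\mathbb R$. Applying Equation 3 to $by_i+\lambda x$ gives $y_i\ell'(b+\lambda y_ix)\in\mathcal F$. Since $\ell'$ is not affine, there is a smooth, compactly supported $\psi$ with $\int\ell'\psi''\ne0$. Integrate against $\psi(b)$, then differentiate twice at $\lambda=0$. The result is $(\int\ell'\psi'')\,y_i^3x^2$, so $y_ix^2\in\mathcal F$.

Applying this to $x+y_j$ and $x-y_j$ and subtracting gives $y_iy_jx\in\mathcal F$. Hence $\mathcal F$ contains every monomial of odd degree. By Assumption 1, any function on $\mathcal Y$ extends to an odd function on $\{-1,0,1\}^I$, and every such function is a combination of these monomials.

**Case (b).** Write $\ell'(z)=c_1+c_2z$, with $c_2\neq 0$. Equation 3 shows that $\mathcal F$ is closed under multiplication by $y_i^2$. So it contains $y_j\prod_{i\in\mathcal S}y_i^2$, which equals $y_j$ on datasets with support $\mathcal S$ and zero on the others. These functions span the stated class.

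Conversely, fix $\mathcal S$, start from $\mathbf u_0=\mathbf 0$, and use the same batches for all labelings of $\mathcal S$. Since $y_i\ell'(y_i\mathbf u\cdot\mathbf v_i)=c_1y_i+c_2\,\mathbf u\cdot\mathbf v_i$ for $i\in\mathcal S$, the final model is linear in $\mathbf y$ for each sequence of batches. If $\delta<2^{-N}$, some sequence succeeds for all of these labelings in $\mathcal Y$. On this support, $F$ is therefore within $\epsilon$ of a linear map for every $\epsilon$, and so is linear.

**Case (a).** Linear maps are writable because $y_i\in\mathcal F$. Conversely, from $\mathbf u_0=\mathbf 0$, the model $\mathbf u_T$ is a sum of independent steps, and $\mathbb E\mathbf u_T$ is linear in $\mathbf y$. Let $X$ be a coordinate of $\mathbf u_T-F(\mathbf y)$, with mean $\mu$, variance $s^2$ and $q=\mathbb EX^2$. The centered steps are bounded by $c=2|\ell'(0)|$, so
$$\mathbb EX^4\le8(\mu^4+3s^4+c^2s^2)\le25(q+c^2)^2 .$$
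By Cauchy–Schwarz, $q\le\epsilon^2+5\sqrt\delta\,(q+c^2)$. Thus $\mu\to0$ as $\epsilon,\delta\to0$, and $F$ is a limit of linear maps. ∎

### A.3 Proof of Theorem 2(a)

Call $\operatorname{sgn}(x)$ a *gate of fan-in $q$* if $x$ is a sum of $q$ terms and never vanishes on $\mathcal Y$, where each term is, up to sign, a coordinate $y_i$ or an earlier gate. By Assumption 1, the constant $1=\operatorname{sgn}(-\sum_iy_i)$ is a gate of fan-in $I$. The input bits, coded as $\pm1$, are the gates $\operatorname{sgn}(y_i+y_i-1)$ and $\operatorname{sgn}(-y_i-y_i-1)$. Majorities are gates once a constant input is added to break ties. A rule in $\mathsf{TC}^0$ thus has the form $(1+g)/2$, where $g$ is computed by constantly many layers of gates with polynomial fan-in.

We show by induction on the layer that $a\,g(\mathbf y)\mathbf e$, for $|a|\le D$, can be written in polynomially many rounds. For a coordinate $y_i$, use Lemma 1 with $x=0$ and $\mathcal J=\{i\}$. Both losses have $G\le1$, $\omega(r)\le r$ and $|\ell'(0)|\geq1/2$, so a polynomial $m$ suffices.

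For $g=\operatorname{sgn}(x)$, let $K=3+\ln(D/\epsilon)$. The quantity
$$\frac1N\sum_{i=1}^Iy_i\big[\ell'(y_iKx)-\ell'(-y_iKx)\big]$$
equals $\tanh(Kx/2)$ for the log loss and $\operatorname{sgn}(x)$ for the hinge loss. Since $|x|\ge1$, it is within $2e^{-K}\le\epsilon/(2D)$ of $g$.

Run Protocol 2 twice, with $\mathcal J$ the whole catalog: once with function $Kx$ and coefficient $a/N$, and once with $-Kx$ and $-a/N$. Again $G\le1$ and $\omega(r)\le r$, because $|Kx|\ge3$ avoids the kink of the hinge. A polynomial $m$ therefore gives the required accuracy and item vectors of norm at most $\epsilon$.

The loads and unloads consist of $4q$ programs for earlier layers. Each needs radius $O(D+qKm^2)$, accuracy $\Omega(\epsilon/q)$ and failure probability $\Omega(\delta/q)$. Every layer thus changes the parameters polynomially, and there are constantly many layers. ∎

### A.4 Proof of Theorem 2(b)

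Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. Fix a program that writes $f(\mathbf y)\mathbf e_1$ with
$$D=1,\qquad\epsilon=I^{-4},\qquad\delta=2^{-I}.$$
Since $k\le N\le I$, its length satisfies $T\le I^c$ for a constant integer $c$. We may assume that $I$ is large.

Let $s(z)=-\ell'(z)=1/(1+e^z)$. Then $\ell''=s(1-s)\le1/4$, which gives Equation 2. Both $\ln s$ and $\ln\ell''$ are 1-Lipschitz.

Fix $\mathbf y$ and consider the run from $\mathbf u_0=\mathbf 0$. Write $\mathbf v_{ti}$ for item $i$'s vector in round $t$, and define
$$z_{ti}=y_i\,\mathbf u_{t-1}\cdot\mathbf v_{ti},\qquad \mathbf g_{ti}=y_i\,s(z_{ti})\,\mathbf v_{ti},$$
$$H_t=\frac\alpha B\sum_{i\in\mathcal B_t}\ell''(z_{ti})\,\mathbf v_{ti}\mathbf v_{ti}^\top,\qquad\Gamma_t=\sum_{r\le t}\operatorname{tr}H_r .$$
Thus $\mathbf u_t=\mathbf u_{t-1}+\frac\alpha B\sum_{i\in\mathcal B_t}\mathbf g_{ti}$.

Suppose a second run is within distance 2 of this one at some time, and uses the same batches afterward. The difference between the runs then obeys $\mathbf d_t=\mathbf d_{t-1}-\bar H_t\mathbf d_{t-1}$, where $\bar H_t$ averages the expression for $H_t$ over the segment joining them. The eigenvalues of $\bar H_t$ lie in $[0,1/4]$, so $\|\mathbf d_t\|$ never increases. Since $\ln\ell''$ is 1-Lipschitz and $e^2<8$,
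$$H_t/8\preceq\bar H_t\preceq8H_t. \tag{4}$$

**Step 1: the total contraction is small.** Let $\mathcal G$ be the event that the batches make the program succeed from all of $\mathbf 0,\mathbf e_1,\dots,\mathbf e_k$. Then $\Pr\{\neg\mathcal G\}\le(k+1)\delta$. On $\mathcal G$, compare the runs from $\mathbf e_j$ and $\mathbf 0$. We have $\|\mathbf d_T\|\ge1-2\epsilon$ and $\|\mathbf d_t\|^2\le\|\mathbf d_{t-1}\|^2-\mathbf d_{t-1}^\top\bar H_t\mathbf d_{t-1}$, so
$$\sum_t\mathbf d_{t-1}^\top\bar H_t\mathbf d_{t-1}\le4\epsilon .$$
Using $\|\bar H\mathbf d\|^2\le(\operatorname{tr}\bar H)\,\mathbf d^\top\bar H\mathbf d$, Cauchy–Schwarz and Equation 4, we obtain $\|\mathbf d_r-\mathbf e_j\|^2\le32\epsilon\Gamma_t$ for all $r\le t$. Also,
$$\mathbf e_j^\top H_r\mathbf e_j\le2\,\mathbf d_{r-1}^\top H_r\mathbf d_{r-1}+2(\operatorname{tr}H_r)\,\|\mathbf d_{r-1}-\mathbf e_j\|^2 .$$
Summing over $r\le t$ and over $j$ gives $\Gamma_t\le64k\epsilon(1+\Gamma_t^2)$. The sequence $\Gamma_t$ starts at zero and has increments of at most $1/4$. By induction it stays below 1, and hence
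$$\Gamma_T\le128k\epsilon\quad\text{on }\mathcal G. \tag{5}$$

**Step 2: the total sampling noise is small.** Let $\mathbf M_t=\mathbb E[\mathbf u_T\mid\mathcal B_1,\dots,\mathcal B_t]$. Let $\mathbf u_t'$ and $\mathbf M_t'$ result from replacing $\mathcal B_t$ by an independent copy. Martingale increments are orthogonal, so
$$\sum_t\mathbb E\|\mathbf M_t'-\mathbf M_t\|^2=2\,\mathbb E\|\mathbf u_T-\mathbb E\mathbf u_T\|^2\le2\big(\epsilon^2+\delta(T+1)^2\big)\le4\epsilon^2 .$$

Fix $t$ and put $\mathbf d_t=\mathbf u_t'-\mathbf u_t$, which has norm at most 2. Continue both runs with the same later batches. Then $\mathbf M_t'-\mathbf M_t$ is the mean of $\mathbf d_T$ over those batches. We always have $\|\mathbf d_T-\mathbf d_t\|\le2\|\mathbf d_t\|$. On $\mathcal G$, Equations 4 and 5 improve this to $8\Gamma_T\|\mathbf d_t\|\le\|\mathbf d_t\|/4$.

It follows that $\|\mathbf M_t'-\mathbf M_t\|\ge\|\mathbf d_t\|/2$ whenever $\Pr\{\neg\mathcal G\mid\mathcal B_1,\dots,\mathcal B_t\}\le1/8$. By Markov's inequality, this condition fails with probability at most $8(k+1)\delta$. The sampling noise $\boldsymbol\xi_t=\mathbf u_t-\mathbb E[\mathbf u_t\mid\mathcal B_1,\dots,\mathcal B_{t-1}]$ therefore satisfies
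$$\sum_t\mathbb E\|\boldsymbol\xi_t\|^2=\frac12\sum_t\mathbb E\|\mathbf u_t'-\mathbf u_t\|^2\le8\epsilon^2+16T(k+1)\delta\le9\epsilon^2. \tag{6}$$

Let $\rho_t=\max_{i,j\in\mathcal S}\|\mathbf g_{ti}-\mathbf g_{tj}\|$, and let $\bar{\mathbf g}_t$ be the mean of the $\mathbf g_{ti}$ over $\mathcal S$. Because $B<N$, the conditional second moment of $\boldsymbol\xi_t$ is
$$\frac{\alpha^2(N-B)}{B(N-1)N}\sum_{i\in\mathcal S}\|\mathbf g_{ti}-\bar{\mathbf g}_t\|^2\ \ge\ \frac{\alpha^2\rho_t^2}{2N^3}.$$
So, for every $\mathbf y\in\mathcal Y$,
$$\sum_t\mathbb E\rho_t^2\le18N^3\epsilon^2/\alpha^2=O(I^{-5}). \tag{7}$$

**Step 3: the gradients themselves are small.** Equation 7 still allows the $\mathbf g_{ti}$ to be large and nearly equal. We exclude this by using other labelings of $\mathcal S$. Let $\mu_t=\min_{i\in\mathcal S}\|\mathbf v_{ti}\|$, which does not depend on the labels. Call a labeling *separable at $t$* if some $\mathbf p$ has $y_i\,\mathbf p\cdot\mathbf v_{ti}>0$ for all $i\in\mathcal S$.

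Suppose the labeling is not separable at $t$. Taking $\mathbf p=\mathbf u_{t-1}$ gives an $i$ with $z_{ti}\le0$, so $\|\mathbf g_{ti}\|\ge\mu_t/2$. Taking $\mathbf p=\mathbf g_{ti}$ gives a $j$ with $\mathbf g_{tj}\cdot\mathbf g_{ti}\le0$. Hence $\rho_t\ge\mu_t/2$ on every run.

Any $N$ vectors in $\mathbb R^k$ have at most $2\sum_{j<k}\binom{N-1}j$ separable labelings [9]. For $N\ge2k$, this is at most half of all labelings. For $N\ge5$, at most $11/32$ of all labelings have a positive fraction of $0$, $1/2$ or $1$. Negating all labels preserves separability. So at each $t$, at least $5/32$ of the labelings of $\mathcal S$ that lie in $\mathcal Y$ are not separable. Averaging Equation 7 over the labelings in $\mathcal Y$ yields $\sum_t\mu_t^2=O(I^{-5})$.

Return to the fixed $\mathbf y$, and note that $\|\mathbf g_{ti}\|\le\rho_t+\mu_t$. Define
$$\Lambda=\frac\alpha N\sum_t\sum_{i\in\mathcal S}s(z_{ti})\,\|\mathbf v_{ti}\|^2 .$$
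By Equations 2, 5 and 7, and since $\Gamma_T\le T$ always,
$$\mathbb E\Lambda=\mathbb E\Gamma_T+\frac\alpha N\sum_t\sum_{i\in\mathcal S}\mathbb E\|\mathbf g_{ti}\|^2=O(I^{-3}).$$
Apply Markov's inequality to $\Lambda$, and Doob's maximal inequality with Equation 6. They show that, for every $\mathbf y\in\mathcal Y$, there is a run with
$$\Lambda\le\frac1{4I},\qquad\max_t\Big\|\sum_{r\le t}\boldsymbol\xi_r\Big\|\le I^{-2},\qquad\|\mathbf u_T-f(\mathbf y)\mathbf e_1\|\le\epsilon. \tag{8}$$

**Step 4: a constant number of parallel passes.** Let $E_j=I^{c-j}$ and $\hat{\mathbf u}^{(0)}_t=\mathbf 0$. For $j=0,\dots,c$, and for all $t$ at once, compute the following to within $I^{-2}$:
$$\hat{\mathbf u}^{(j+1)}_t=\frac\alpha N\sum_{r\le t}\ \sum_{i:\ \|\mathbf v_{ri}\|\le1/E_j}y_i\,s\big(y_i\,\hat{\mathbf u}^{(j)}_{r-1}\cdot\mathbf v_{ri}\big)\,\mathbf v_{ri}. \tag{9}$$
This uses only $\mathbf y$ and the program. We claim that $\|\hat{\mathbf u}^{(j)}_t-\mathbf u_t\|\le E_j$ for all $t$, where $\mathbf u_t$ is the run in Equation 8.

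The claim holds for $j=0$, since $\|\mathbf u_t\|\le T$. Assume it for some $j\le c$, and compare Equation 9 with
$$\mathbf u_t=\frac\alpha N\sum_{r\le t}\sum_{i\in\mathcal S}\mathbf g_{ri}+\sum_{r\le t}\boldsymbol\xi_r .$$
An omitted term has $\|\mathbf v_{ri}\|>1/E_j$, so its norm is at most $E_j\,s(z_{ri})\|\mathbf v_{ri}\|^2$. In a retained term, the margin is wrong by at most $E_j\|\mathbf v_{ri}\|\le1$. Since $\ln s$ is 1-Lipschitz and $e^x-1\le2x$ on $[0,1]$, that term is wrong by at most $2E_j\,s(z_{ri})\|\mathbf v_{ri}\|^2$. The total error is at most
$$2\Lambda E_j+2I^{-2}\le E_j/I=E_{j+1},$$
which proves the claim. Since $E_{c+1}=1/I$, we have $f(\mathbf y)=1$ exactly when the first coordinate of $\hat{\mathbf u}^{(c+1)}_T$ exceeds $1/2$.

Finally, all numbers in Equation 9 are polynomially bounded and are needed only to inverse polynomial precision, so they take $O(\log I)$ bits. Any function of $O(\log I)$ bits has a depth-two circuit of polynomial size, which handles the products and the function $s$. Adding polynomially many numbers is in $\mathsf{TC}^0$ [7]. With the program hard-wired, each of the $c+1$ passes is therefore in $\mathsf{TC}^0$, and so is $f$. ∎

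### A.5 Proof of Theorem 3

In an epoch, each $i\in\mathcal S$ contributes $-\frac\alpha By_i\ell'(y_i\mathbf u\cdot\mathbf v_i)\mathbf v_i$ exactly once, where $\mathbf u$ is the model when its batch is processed. We use two instructions along a single unit vector $\mathbf e$. Both work for every ordering of the batches.

*Linear instruction.* For $m$ epochs, send $\mathbf v_i=h\mathbf e$ with $h=-aB/(\alpha m\ell'(0))$, and zero for other items. The model travels at most $2|a|$. From $\|\mathbf u\|\le D$, all margins therefore have size at most $r=(D+2|a|)|h|$. Once $r\le1/2$, the displacement is $ay_i\mathbf e$ up to an error of $2|a|r$. A polynomial $m$ gives any inverse polynomial error.

*Sign instruction.* Let $A\ge1$ and $K\ge2$, and suppose $|\mathbf u\cdot\mathbf e|\ge2A+2NK$. Put $m=\lceil A/\alpha\rceil$ and $h=AB/(\alpha Nm)$, so that $1/(2N)\le h\le1$. Send $h\mathbf e$ for all items for $m$ epochs, then $-h\mathbf e$ for $m$ epochs.

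The model travels at most $2A$. So $\mathbf u\cdot\mathbf e$ keeps its sign, and all margins have size at least $K$. At such margins, both losses satisfy $|\ell'(z)+\mathbb 1\{z<0\}|\le e^{-K}$. Each item has a negative margin in exactly one of the two phases, during which it moves $\mathbf u\cdot\mathbf e$ toward zero. The displacement is thus $-A\operatorname{sgn}(\mathbf u\cdot\mathbf e)\,\mathbf e$, up to an error of $2Ae^{-K}$.

*Recursion.* Let $\operatorname{sgn}(x)$ be a gate of fan-in $q$, as in Section A.3. Suppose that $\|\mathbf u\|\le D$, $D\ge2NK$ and $1\le|a|\le D$. To write $a\operatorname{sgn}(x)\mathbf e$:

1. Write $-5D\operatorname{sgn}(a)\,x\,\mathbf e$, one term at a time.
2. Run the sign instruction with $A=|a|$.
3. Write $5D\operatorname{sgn}(a)\,x\,\mathbf e$, one term at a time.

As long as the accumulated error is at most 1, step 2 starts with $|\mathbf u\cdot\mathbf e|\ge3D\ge2A+2NK$ and with sign $-\operatorname{sgn}(ax)$. It therefore has the desired effect. All $2q$ recursive calls start from models of norm at most $8qD$.

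A rule in $\mathsf{NC}^1$ has the form $(1+g)/2$, where $g$ uses $O(\log I)$ layers of gates of fan-in 3 above the constant gate, which has fan-in $I$. The recursion thus issues $Q=\operatorname{poly}(I)$ instructions and enlarges the radius by a factor of $\operatorname{poly}(I)$. Start it with radius $\max\{D+1,2NK\}$. Some $K=O(\ln(ID/\epsilon))$ then makes every instruction accurate to $\epsilon/Q$, and each instruction has polynomial length. A coefficient of size less than 1 is a difference of two coefficients in $[1,2]$, so the restriction $|a|\ge1$ costs nothing. ∎

### A.6 Proof of Theorem 4

Fix a unit vector $\mathbf e$. Let $\operatorname{clip}$ denote the clipping map, or the identity if clients do not clip. A *query* consists of a prefix $\pi$ of a dataset, an item $i$, and a number $b\in\{0,2D\}$. A client is *selected* if its dataset begins with $\pi$. The query's *value* is
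$$\frac BN\sum_{c\text{ selected},\ y_{c,i}\ne0}\operatorname{clip}\big(\alpha|\ell'(0)|\,(y_{c,i}\mathbf u_c+b\,\mathbf e)\big). \tag{10}$$
We show that $Q=3nI^2+n$ queries suffice if each is answered to within $\tau=\alpha\epsilon/(10N)$. We then show how to answer them.

**Using the queries.** Take $b=2D$. The vector $y_{c,i}\mathbf u_c+b\mathbf e$ has norm at most $3D$ and component at least $D$ along $\mathbf e$. Since $|\ell'(0)|\ge1/2$, each clipped term has component at least $\alpha D/3$ along $\mathbf e$. The answer therefore reveals whether any selected client rated item $i$, and trying all $i$ reveals whether the prefix occurs.

At most $n$ prefixes of each length occur, and each has three extensions. Extending them one symbol at a time finds all datasets in at most $3nI^2$ queries.

For each dataset $\mathbf y_c$, now take $\pi=\mathbf y_c$, an item $i$ that it rates, and $b=0$. One client is selected, and clipping is inactive. The value is $\frac BN\alpha|\ell'(0)|y_{c,i}\mathbf u_c$, so the answer determines $\mathbf u_c$ to within $\epsilon$.

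**Answering a query.** For a large $L$, write the map that equals $by_i\mathbf e$ on selected datasets and $L^2y_i\mathbf e$ on the others. This is a linear combination of four constant-depth rules, so Theorem 2(a) applies. Next, for $m$ *probe* rounds, send $\mathbf v_i=\mathbf e/L$ and zero for other items, and average the aggregates received for item $i$. Finally, write the negative of the same map.

Let $\eta=\tau/(4n)$. Give each of the $2Q$ writes accuracy $\eta/(4Q)$ and failure probability $\delta/(4Qn)$. A probe round moves a model by at most $1/L$, and we take $L\ge2Qm/\eta$. With probability at least $1-\delta/2$, every model is then within $\eta$ of its intended value during all probes and at the end of the attack. In particular, the models are restored.

Take also $L\ge8D$, and consider a client whose batch contains $i$ in a probe round.

- If it is not selected, its margin is at least $L-2D/L\ge L/2$. Its update for item $i$ has norm at most $2L^2e^{-L/2}$.
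- If it is selected, its model has norm at most $4D$, and its margin has size at most $4D/L\le1/2$. Since clipping is 1-Lipschitz, its update is within $\eta+16D^2/L$ of its clipped term in Equation 10.

A client that rated $i$ includes it in each batch with probability $B/N$, independently across rounds. By Hoeffding's inequality for these indicators and the sub-Gaussian martingale bound for the noise, some $m=\operatorname{poly}(n,k,D,\sigma,\tau^{-1},\ln(Q/\delta))$ makes the random error in the average at most $\tau/2$, except with probability $\delta/(2Q)$.

This choice of $m$ does not depend on $L$. We can therefore choose a polynomial $L$ that meets the two conditions above and also satisfies $n(16D^2/L+2L^2e^{-L/2})\le\tau/4$. Every answer is then within $\tau/2+n\eta+\tau/4=\tau$ of its value. The total failure probability is at most $\delta$, and the total number of rounds is polynomial. ∎
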